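# Noisy Gradient Descent Learns the Softmax Partition of Unity: Global Convergence via Stochastic Localization

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi and Liao showed that softmax attention can represent a partition of unity (POU) with Gaussian weights. They derived near-minimax rates for the empirical risk minimizer and observed numerically that such weights appear in training. We prove that a gradient method finds this structure. The method trains the keys, biases and values of one softmax head by gradient descent, adds Gaussian noise to the keys, and resamples tokens in proportion to the attention they receive. From every initialization, with polynomially many tokens, the attention weights localize and the training loss converges to zero on every Hölder data set. For Lipschitz data the loss after $T$ iterations is $O(\log^3(nT)/T)$ in every dimension, where $n$ is the sample size. Without the noise, exponentially many iterations can be necessary. For noisy regression on a $d$-dimensional cube or manifold, the last iterate attains the minimax rate $n^{-2\alpha/(2\alpha+d)}$ up to logarithmic factors, in polynomial time. This holds for every smoothness $\alpha>0$, with additional steps on the values when $\alpha>1$. The proofs rest on the fact that key noise cancels in the output of a wide softmax head, while it drives each token through a stochastic localization process.

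## 1 Introduction

Statistical guarantees for Transformers are now available in many nonparametric regression problems [1–4]. Most of them construct a network that approximates the target and then bound the risk of a global minimizer of the empirical loss. They leave open whether training can find such a network.

Shi and Liao [1] made this question concrete. They approximate an $\alpha$-Hölder function $g$, $\alpha\le1$, by $\sum_i\beta_i(x)g(c_i)$, using the *Softmax POU*

$$\beta_i(x)=\frac{\exp(-M\|x-c_i\|^2)}{\sum_k\exp(-M\|x-c_k\|^2)}.\tag{1}$$

Since $\|x\|^2$ cancels in this ratio, one attention head computes it. Their centers $c_i$ and scale $M$ are set by hand, and their estimator is the empirical risk minimizer (ERM). Their experiments show weights resembling (1) arising from diffuse attention during training, but their theorems do not address training. The standard tools do not apply directly. Attention has to move far from its initial state, and the loss remains nonconvex with infinitely many tokens, because the output is a ratio.

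We show that the same cancellation supplies a training mechanism. For $\xi\sim\mathcal N(0,I)$ and bounded $\varphi$,

$$\mathbb E\big[e^{\sigma\langle\xi,x\rangle}\varphi(\xi)\big]=e^{\sigma^2\|x\|^2/2}\,\mathbb E\,\varphi(\xi+\sigma x).\tag{2}$$

Suppose that independent noise $\sigma\xi$ is added to every key of a wide head. The factor $e^{\sigma^2\|x\|^2/2}$ is common to all tokens, so the output hardly changes, even for large noise. However, the tokens that $x$ now attends to are those whose noise is shifted by $\sigma x$. The noise accumulated by a token is therefore an increasingly precise measurement of the inputs that attend to it. This is Eldan's stochastic localization [5, 6]. Gradient steps can erase the measurement, but we prove that they can do so only while decreasing the loss.

Our contributions are as follows.

- **Emergence of the Softmax POU.** For arbitrary data and initialization, at every iteration, either the loss has recently dropped or attention is localized. After $t$ iterations the log-weights have the quadratic profile of (1) with $M=\sigma^2t/2$, up to a lower-order error (Theorem 1).

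- **Dimension-free global convergence.** With one constant learning rate for all parameters, the training loss decays polynomially on every Hölder data set. The iteration count does not depend on the dimension and is polylogarithmic in $n$ (Theorem 2). Without noise, it can be exponential in a power of the inverse accuracy (Theorem 3).

- **Minimax rates for the trained head.** On cubes and compact manifolds, the last iterate is minimax optimal up to logarithms for every $\alpha>0$. The exponents involve only the intrinsic dimension (Theorem 4).

Section 2 defines the model and the algorithm. Section 3 treats optimization and Section 4 treats generalization. Section 5 discusses related work, and Section 6 concludes. Appendices A–C contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $[n]=\{1,\dots,n\}$. For functions on the sample, $\langle f,g\rangle_n=\frac1n\sum_jf(x_j)g(x_j)$, with norm $\|\cdot\|_n$. The constant $C$ may change from line to line.

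## 2 Attention architecture and training algorithm

The data are $(x_j,y_j)\in\mathbb R^{\bar d}\times\mathbb R$, $j\in[n]$, with $n\ge2$. They are scaled so that $\|x_j\|\le1$ and $|y_j|\le1/2$.

**Definition 1 (Softmax head).** A head with $N$ tokens has parameters $\theta=(w_i,b_i,v_i)_{i\in[N]}$, with keys $w_i\in\mathbb R^{\bar d}$, biases $b_i\in\mathbb R$ and values $v_i\in[-1,1]$. It computes

$$f_\theta(x)=\sum_i\beta_i(x)v_i,\qquad \beta_i(x)=\frac{e^{\langle w_i,x\rangle+b_i}}{Z(x)},\qquad Z(x)=\sum_ke^{\langle w_k,x\rangle+b_k}.$$

Its loss is $L(\theta)=\frac12\|f_\theta-y\|_n^2$.

The two-block Transformer of [1, Appendix A.3] computes any such head to arbitrary accuracy. There, the triples $(w_i,b_i,v_i)$ are rescaled entries of the first-block value matrices, and the other weights only route information. We train the triples and work with the head directly.

**Definition 2 (Mass and spread).** The *mass* of token $i$ and the *spread* of the head are

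$$m_i=\frac1n\sum_j\beta_i(x_j),\qquad W(\theta)=\min_{c_1,\dots,c_N\in\mathbb R^{\bar d}}\frac1n\sum_j\sum_i\beta_i(x_j)\|x_j-c_i\|^2 .$$

The masses sum to one, and $W\le1$. The spread is the mean squared radius of the region from which a token receives attention. For uniform attention it equals the variance of the inputs.

**Algorithm 1.** Fix $T\ge2$, a learning rate $\eta\in(0,1/64]$, a noise level $\sigma\in(0,1]$ and an integer $K\ge0$. Take any initial head and apply Step 3 once to obtain $\theta_0$. For $t\in[T]$, obtain $\theta_t$ from $\theta_{t-1}$ as follows.

1. **Gradient step.** Set $\theta\leftarrow\Pi(\theta-\eta N\nabla L(\theta))$, where $\Pi$ clips the values to $[-1,1]$.
2. **Noise.** Set $w_i\leftarrow w_i+\sigma\xi_i$ with independent $\xi_i\sim\mathcal N(0,I)$.
3. **Resampling.** Draw $I_1,\dots,I_N$ independently from the current masses $(m_i)$. The new token $k$ is $(w_{I_k},\,b_{I_k}-\log(Nm_{I_k}),\,v_{I_k})$.
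4. **Value steps.** Repeat Step 1 a further $K$ times, updating only the values.

The step size $\eta N$ is the usual mean-field scaling. Step 3 duplicates heavily used tokens and removes unused ones. Step 4 is needed only for smoothness $\alpha>1$, and elsewhere one may take $K=0$. The algorithm uses no centers, distances or locality penalty.

Throughout, $\delta\in(0,1)$ and

$$N\ge400\,n^4T^9/\delta,\qquad \ell:=\log(2nT).\tag{3}$$

## 3 Training on arbitrary data

In this section the data are fixed, and probabilities refer to the randomness of the algorithm.

### 3.1 Emergence of localized attention

**Theorem 1 (Localization).** For any data and any initialization, the following hold with probability at least $1-\delta$.

(a) For all $1\le\tau\le t\le T$,

$$W(\theta_t)\le\frac{256\,\ell}{\sigma^2}\Big(\frac1\tau+\eta\ell\,\big(L(\theta_{t-\tau})-L(\theta_t)\big)\Big).$$

(b) Suppose the initial keys have norm at most $R_0$. For every $t\in[T]$ there are numbers $a_i$ and a function $E_t$ such that the weights of $\theta_t$ satisfy

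$$\log\beta_i(x_j)=a_i-\frac{\sigma^2t}{2}\Big\|x_j-\frac{w_i}{\sigma^2t}\Big\|^2+E_t(x_j)\quad\text{for all }i,j,$$

with $\|E_t\|_n\le R_0+1+7\sqrt{\eta t}$.

The loss drops in (a) telescope. Hence, whatever the labels, the spread averaged over the ends of consecutive windows of length $\lfloor\sqrt T\rfloor$ is $O(\ell^2\sigma^{-2}T^{-1/2})$.

*Proof sketch of Theorem 1.* The full proof is in Appendix B.1. It has three stages.

**Gradient steps (Lemma 1).** The squared Hellinger distance by which a step moves the attention weights is controlled by the decrease in loss.

**Noise as a measurement (Lemma 2).** Choose a token according to the attention of $x_j$. The last $\tau$ noise vectors of its ancestors behave like independent $\mathcal N(\sigma x_j,I)$ vectors, up to the Hellinger distance traveled in those iterations.

**Decoding (Lemma 3).** A long window gives a precise estimate of $x_j$ but is more likely to be corrupted. Comparing all window lengths assigns each token a center close to the inputs that attend to it. ∎

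### 3.2 Global convergence

**Theorem 2 (Global convergence).** Let $\alpha\in(0,1]$ and $C_H\ge1$, and suppose that $|y_j-y_k|\le C_H\|x_j-x_k\|^\alpha$ for all $j,k$. There is a constant $C_\alpha$, depending only on $\alpha$, with the following property. If $\varepsilon\in(0,1]$ and

$$T\ge C_\alpha\left(\frac1{\eta\varepsilon}+\frac{\eta\varepsilon\,\ell^3}{\sigma^4}\Big(\frac{C_H^2}{\varepsilon}\Big)^{2/\alpha}\right),$$

then, from any initialization, $L(\theta_T)\le\varepsilon$ with probability at least $1-\delta$.

For $\alpha=1$, $\eta=1/64$ and $\sigma=1$, this gives

$$L(\theta_T)\le\frac{C\,C_H^4\log^3(2nT)}{T}$$

with an absolute constant. The bound covers arbitrary labels on $\Delta$-separated inputs, with $C_H=\max\{1,1/\Delta\}$. For general $\alpha$, taking $\sigma=1$ and $\eta=\varepsilon^{1/\alpha-1}/64$ gives $O(\ell^3\varepsilon^{-1/\alpha})$ iterations. The initialization may be a local minimum. It may also be $\theta=0$, where the linearized model contains only constants.

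*Proof sketch of Theorem 2.* Suppose the loss stops falling. By Theorem 1, attention is then localized, so some choice of values fits the data well. The loss is convex in the values, so either it is already small or its gradient is large. Appendix B.2 counts the iterations spent at each level of the loss. ∎

The noise cannot be dropped, even on the circle used in the experiments of [1].

**Theorem 3 (Necessity of noise).** Let $\alpha\in(0,1]$, let $k\ge k_0(\alpha)$ be an integer, and let $n>2k$. Take

$$x_j=(\cos\vartheta_j,\sin\vartheta_j),\qquad y_j=k^{-\alpha}\cos(k\vartheta_j),\qquad\vartheta_j=2\pi j/n.$$

These data satisfy the assumption of Theorem 2 with $C_H=2$. Run Algorithm 1 with $\sigma=0$, $K=0$ and $T\le e^{k/5}$, from any head with $v_i=0$ and $\|(w_i,b_i)\|\le1/10$. Then, with probability at least $1-\delta$,

$$L(\theta_t)\ge k^{-2\alpha}/5\qquad\text{for all }t\le T.$$

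If resampling is also omitted, the same bound holds deterministically for every $N$.

Thus reaching loss $\varepsilon$ can take $\exp(c\,\varepsilon^{-1/(2\alpha)})$ iterations without noise, while polynomially many suffice with noise. The proof is in Appendix B.3.

## 4 Generalization on Euclidean domains and manifolds

Let $\mathcal X$ be a subset of the unit ball of $\mathbb R^{\bar d}$. Assume that it is covered by finitely many sets $\psi([0,1]^d)$, where each $\psi:\mathbb R^d\to\mathbb R^{\bar d}$ is smooth and has bounded derivatives of every positive order. After rescaling, this includes the cube $[0,1]^d$ and every compact smooth $d$-dimensional submanifold.

The sample is drawn independently from a distribution $\rho$ on $\mathcal X\times[-\frac12,\frac12]$. We write $f_\rho$ for the regression function and $\|\cdot\|_\rho$ for the $L^2$ norm under the input marginal, which is arbitrary.

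We assume that $f_\rho$ extends to a function on $\mathbb R^{\bar d}$ with $C^\alpha$ norm at most $C_H$. That is, its derivatives of order at most $s=\lceil\alpha\rceil-1$ are bounded by $C_H$, and those of order $s$ are $(\alpha-s)$-Hölder with constant $C_H$. On a compact connected smooth submanifold, geodesic and Euclidean distances are equivalent. So for $\alpha\le1$ this includes the geodesic Hölder classes of [1].

**Theorem 4 (Minimax rate for the trained head).** Let $\alpha>0$ and $q=\max\{2d+1,4\alpha\}$. Run Algorithm 1 from any head with keys of norm at most $1$, using

$$T=\big\lceil n^{\frac2{2\alpha+d}}\big\rceil,\quad N=400n^5T^9,\quad\sigma=1,\quad(\eta,K)=\begin{cases}(T^{\alpha-1}/64,\ 0),&\alpha\le1,\\ (1/64,\ n),&\alpha>1.\end{cases}$$

Then

$$\mathbb E\,\|f_{\theta_T}-f_\rho\|_\rho^2\le C\,n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^q .$$

Moreover, with probability at least $1-3/n$,

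$$W(\theta_T)\le C(\log n)^{q+2}/T,\qquad\|E_T\|_n\le C(\log n)^{q/2+1},$$

where $E_T$ is the error in Theorem 1(b). The constant $C$ depends only on $\mathcal X$, $\bar d$, $\alpha$ and $C_H$.

The rate is minimax optimal up to the logarithm [7], and the running time is polynomial in $n$. Training produces the scale $M=T/2\asymp n^{2/(2\alpha+d)}$. Up to a logarithm, this is the scale prescribed by hand in [1]. By Lemma 6, the trained head can afterwards be reduced to $n^{d/(2\alpha+d)}\operatorname{polylog}(n)$ of its tokens without affecting the rate.

*Proof sketch of Theorem 4.* The full proof is in Appendix C. The keys stay in a ball of radius $R=O(T\sqrt{\log n})$. Heads with such keys have metric entropy $O(R^{d/2}\log^{d+1}R)$ on $\mathcal X$, although they have far more than $n$ parameters (Lemma 6). The estimation error is therefore about $T^{d/2}/n$. The argument of Theorem 2 brings the excess training loss down to about $T^{-\alpha}$. For $\alpha>1$, it uses values that invert the Gaussian smoothing produced by the noise (Lemma 7). The choice of $T$ balances the two errors. ∎

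## 5 Related work and discussion

**Table 1.** Near-minimax regression results for softmax attention with $\alpha$-Hölder targets.

| References | Smoothness | Manifolds | Estimator | Polynomial-time guarantee |
|---|---|---|---|---|
| Shi and Liao [1] | $\alpha\le1$ | ✓ | ERM | ✗ |
| Lai and Sun [2] | $\alpha>0$ | ✗ | ERM | ✗ |
| **This work** | $\alpha>0$ | ✓ | last iterate | ✓ |

**Training theory of attention.** Wu et al. [8] and Arda et al. [9] analyze shallow Transformers in overparameterized or kernel regimes. Goel et al. [10] prove geometric convergence of a preconditioned method for a self-attention layer in a parametric problem. Kohler and Krzyżak [11] obtain classification rates by training a linear combination of very many randomly initialized Transformers. For infinitely many heads, Petit et al. [12] show that the limit of gradient flow is globally optimal if the flow converges. Herty and Liu [13] obtain rates for a single layer under a log-Sobolev inequality.

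The last two results, like the theory of mean-field Langevin dynamics [14, 15], use convexity of the loss in the distribution of units. That convexity fails for the tokens of one head. Noise also plays a different role here. In Langevin dynamics it biases the solution and must be small for high accuracy, whereas here it cancels in the output and can stay at unit size.

**Origins of the tools.** Stochastic localization is due to Eldan [5], and its description through Gaussian measurements is developed in [6]. Identity (2) with $\varphi=1$ underlies the positive random features of [16]. Step 3 is the resampling step of particle filters [17]. Rotskoff et al. [18] use birth and death of neurons in training, driven by the loss rather than by attention mass. Our comparison of window lengths follows Lepski's method [19].

Sui, Zhang and Tang [20] proved that half the interaction dimension is the sharp size exponent for the approximation rank of attention. Their bound is polynomial in the inverse accuracy. Lemma 6 obtains the same exponent on manifolds with polylogarithmic dependence, which the minimax rate requires. Its proof adapts Macbeath-region packings [21] and Minty's parametrization [22].

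**Limitations.** The number of tokens in (3) is a large polynomial that we have not optimized. The results concern one head trained with injected noise and resampling. We do not prove that the Adam-trained two-block network in the experiments of [1] localizes by this mechanism.

## 6 Conclusion

Softmax normalization lets noise refine a partition of unity while leaving the represented function almost unchanged. This yields localized attention, dimension-free global convergence and near-minimax rates for an explicit gradient method. Resampling enters the proofs only to keep every mass below $2/N$. It would be interesting to know whether adaptive optimizers or load-balancing penalties can take its place.

# Appendix

Section A analyzes the individual steps of the algorithm. Section B proves Theorems 1–3, and Section C proves Theorem 4.

## A Proof of preliminary results

Call a head *balanced* if $m_i\le2/N$ for all $i$. Let $L^\flat(\theta)$ be the minimum of the loss over values in $[-1,1]^N$, with the keys and biases of $\theta$ held fixed. Put $\zeta=1/(nT^3)$.

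### A.1 The gradient step

**Lemma 1.** Let $\theta$ be balanced and let $\theta^+$ be the result of Step 1. Let $\Delta_i$ be the displacement of token $i$, and put

$$\gamma^2=\frac1{\eta^2N}\sum_i\|\Delta_i\|^2,\qquad h(x)^2=\sum_i\beta_i(x)\|\Delta_i\|^2 .$$

Then $\|h\|_n^2\le2\eta^2\gamma^2$, and the following hold.

(a) For $\|x\|\le1$,

$$\beta_i^+(x)\le2\beta_i(x),\qquad\big\|\sqrt{\beta^+(x)}-\sqrt{\beta(x)}\big\|\le h(x),\qquad\Big|\log\frac{Z^+(x)}{Z(x)}\Big|\le2h(x).$$

(b) $L(\theta^+)\le L(\theta)-\eta\gamma^2/2$.

(c) $L(\theta)\le L^\flat(\theta)+3\gamma$.

(d) Value steps from $\theta$ do not increase the loss. After $K\ge1$ of them, the loss is at most $L^\flat(\theta)+2/(\eta K)$.

*Proof.* Balance gives $\|h\|_n^2=\sum_im_i\|\Delta_i\|^2\le2\eta^2\gamma^2$. Write $u_i=(w_i,b_i)$, $z=(x,1)$ and $\Delta_i=(\Delta u_i,\Delta v_i)$. We have

$$\partial_{v_i}f=\beta_i,\qquad\nabla_{u_i}f=\beta_i\,(v_i-f)\,z .$$

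Residuals are at most $2$ in absolute value. Hence $|\partial_{v_i}L|\le2m_i$ and $\|\Delta u_i\|\le8\sqrt2\,\eta$. The logit change $\lambda_i=\langle\Delta u_i,z\rangle$ thus satisfies $|\lambda_i|\le16\eta\le1/4$.

(a) Along the segment $\theta^s=\theta+s\Delta$, $s\in[0,1]$, the weights satisfy $\beta_i^s\le e^{1/2}\beta_i\le2\beta_i$. Let $\mathbb E_s$ denote the average over $i\sim\beta^s(x)$. Then $\mathbb E_s\|\Delta_i\|^2\le2h^2$ and $\mathbb E_s\lambda^2\le4h^2$. The claims follow by integrating

$$\frac{d}{ds}\sqrt{\beta_i^s}=\frac12\sqrt{\beta_i^s}\,(\lambda_i-\mathbb E_s\lambda),\qquad\frac d{ds}\log Z^s=\mathbb E_s\lambda .$$

(b) The derivatives of the output along the segment are

$$f'=\mathbb E_s\Delta v+\mathrm{Cov}_s(v^s,\lambda),\qquad f''=2\,\mathrm{Cov}_s(\Delta v,\lambda)+\mathbb E_s\big[(v^s-\mathbb E_sv^s)(\lambda-\mathbb E_s\lambda)^2\big].$$

So $f'^2\le3\,\mathbb E_s\|\Delta_i\|^2$ and $|f''|\le6\,\mathbb E_s\|\Delta_i\|^2$. The second derivative of $L(\theta^s)$ is therefore at most $30\|h\|_n^2\le60\eta^2\gamma^2$. The projection inequality gives $\langle\nabla L,\Delta\rangle\le-\eta\gamma^2$. Taylor's formula and $30\eta\le1/2$ prove (b).

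(c) Let $v^*$ attain $L^\flat$. Convexity in $v$ and the projection inequality give

$$L-L^\flat\le\langle\nabla_vL,v-v^+\rangle+\langle\nabla_vL,v^+-v^*\rangle\le\Big(\frac4N+\frac2{\eta N}\Big)\sum_i|\Delta v_i|\le(4\eta+2)\gamma .$$

(d) By Jensen's inequality, the Hessian in $v$ is at most $\mathrm{diag}(m_i)\preceq(2/N)I$. The step size $\eta N$ is below $N/2$. Projected gradient descent on this smooth convex function is therefore monotone, with gap at most $\|v-v^*\|^2/(2\eta NK)\le2/(\eta K)$. ∎

We write $\gamma_s$ and $h_s$ for these quantities in iteration $s$, and set

$$G_{t,\tau}=\sum_{s=t-\tau+1}^t\eta\gamma_s^2 .$$

### A.2 Noise and resampling

Each token of $\theta_t$ has a *record* $\omega_i=(\xi^1,\dots,\xi^t)$, consisting of the noise vectors applied to its ancestors. Let $P_j$ be the law under which the $\xi^s$ are independent $\mathcal N(\sigma x_j,I)$ vectors.

A *test* for $(j,t,\tau)$, where $1\le\tau\le t\le T$, is a measurable function $\varphi$ of $(\xi^{t-\tau+1},\dots,\xi^t)$ with values in $[0,1]$. We write $P_j\varphi$ for its mean under $P_j$, and put

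$$Q_{j,t}\varphi=\sum_i\beta_i(x_j;\theta_t)\,\varphi(\omega_i).$$

Fix at most two tests for each $(j,t,\tau)$. They may depend on the data but not on the run.

**Lemma 2.** For $\sigma\in[0,1]$, there is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.

(a) The heads $\theta_0,\dots,\theta_T$ are balanced.

(b) Each noise or resampling step changes $f(x_j)$ by at most $\zeta\max_i|v_i|$. Up to an error of at most $\zeta$, a noise step adds $\sigma^2\|x_j\|^2/2$ to $\log Z(x_j)$, and a resampling step leaves it unchanged.

(c) Each of the fixed tests satisfies

$$\Big|\sqrt{Q_{j,t}\varphi}-\sqrt{P_j\varphi}\Big|\le\sum_{s=t-\tau+1}^th_s(x_j)+\sqrt{\frac2{nT}} .$$

*Proof.* **Step 1: One random step.** Fix $j$ and condition on the past. Let $\beta_i$ denote the weights at $x_j$ just before the step.

For a resampling step and numbers $\phi_i\in[-1,1]$, put

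$$X(\phi)=\frac1N\sum_k\frac{\beta_{I_k}}{m_{I_k}}\phi_{I_k}.$$

Its mean is $\sum_i\beta_i\phi_i$. Since $\beta_i\le nm_i$, its variance is at most $n/N$.

For a noise step and functions $\phi_i:\mathbb R^{\bar d}\to[-1,1]$, put

$$X(\phi)=\sum_i\beta_i\,e^{\sigma\langle\xi_i,x_j\rangle-\sigma^2\|x_j\|^2/2}\phi_i(\xi_i).$$

By (2), its mean is $\sum_i\beta_i\,\mathbb E\phi_i(\xi+\sigma x_j)$. If the head was balanced before the preceding gradient step, then $\beta_i\le4n/N$ by Lemma 1(a). The variance is then at most $e\sum_i\beta_i^2\le11n/N$.

In both cases, the attention-weighted average of $\phi$ after the step is $X(\phi)/X(1)$, which lies in $[-1,1]$. Suppose that $X(\phi)$ and $X(1)$ are within $\zeta/2$ of their means. Then this average is within $\zeta$ of $\mathbb EX(\phi)$. By Chebyshev's inequality, each such requirement fails with probability at most $44n/(N\zeta^2)$.

**Step 2: The event.** For a test $\varphi$, let $\varphi_s$ be its conditional mean under $P_j$ given $\xi^1,\dots,\xi^s$. In each random step and for each $j$, impose the requirement above on the following choices of $\phi$:

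- the constant $1$;
- the normalized values $v_i/\max_k|v_k|$, with $0/0=0$;
- in iteration $s$, the function $\varphi_s$ of the record, for each test attached to $j$ whose window contains $s$.

After resampling, the new mass of token $k$ is $\frac1{nN}\sum_j\beta_{I_k}(x_j)/(m_{I_k}X_j(1))$, where $X_j(1)$ denotes $X(1)$ at $x_j$. This is at most $2/N$ when all $X_j(1)\ge1/2$. So balance, and with it the variance bound, holds up to the first failure.

There are at most $3T$ random steps, each with at most $3nT^2$ requirements. By (3), the probability of any failure is at most $396\,n^2T^3/(N\zeta^2)\le\delta$. This proves (a).

The normalized values give the first claim of (b). For the second, resampling multiplies $Z(x_j)$ by $X(1)$, and noise multiplies it by $e^{\sigma^2\|x_j\|^2/2}X(1)$.

**Step 3: Tests.** Let $p_s=\sum_i\beta_i(x_j;\theta_s)\varphi_s(\omega_i)$. Then $p_{t-\tau}=P_j\varphi$ and $p_t=Q_{j,t}\varphi$.

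By Lemma 1(a) and the triangle inequality in $\mathbb R^N$, gradient step $s$ changes $(\sum_i\beta_i\varphi_{s-1}(\omega_i))^{1/2}$ by at most $h_s(x_j)$. Since $\mathbb E\varphi_s(\omega,\xi+\sigma x_j)=\varphi_{s-1}(\omega)$, the number $p_s$ is within $2\zeta$ of the resulting sum. Value steps do not change the weights. Hence

$$|\sqrt{p_s}-\sqrt{p_{s-1}}|\le h_s(x_j)+\sqrt{2\zeta}.$$

Summing over $s$ proves (c). ∎

From now on we work on $\mathcal E$. Each random step changes the loss by at most $2\zeta$. Put $\widetilde L_t=L(\theta_t)+4\zeta(T-t)$. By Lemma 1, $\widetilde L_t$ is nonincreasing, and

$$0\le\widetilde L_t-L(\theta_t)\le\frac4{nT^2},\qquad G_{t,\tau}\le2(\widetilde L_{t-\tau}-\widetilde L_t)\le5.\tag{4}$$

By the Cauchy–Schwarz inequality,

$$\Big\|\sum_{s=t-\tau+1}^th_s\Big\|_n^2\le2\eta\tau\,G_{t,\tau}.\tag{5}$$

## B Proof of optimization results in Theorems 1–3

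### B.1 Localization proof in Theorem 1

Fix $1\le\tau\le t$. For a record and $k\in[\tau]$, define

$$\hat x_k=\frac1{\sigma k}\sum_{s=t-k+1}^t\xi^s,\qquad r_k=\sqrt{\frac{4\ell}{\sigma^2k}} .$$

Call an index $j$ *$k$-plausible* for the record if

$$\langle\hat x_{k'}-x_j,\,x_l-x_j\rangle\le r_{k'}\|x_l-x_j\|\qquad\text{for all }k'\in[k],\ l\in[n].$$

Every index is $0$-plausible. Take the largest $k\le\tau$ for which a $k$-plausible index exists. Define the *center* $c(\omega)$ to be the data point with the smallest such index. It depends only on the last $\tau$ noise vectors.

**Lemma 3.** Take the indicator that $j$ is not $\tau$-plausible as the first test for each $(j,t,\tau)$. Let $Q$ give the pair $(j,i)$ probability $\beta_i(x_j;\theta_t)/n$, and put $D=\|x_j-c(\omega_i)\|$. On $\mathcal E$,

$$\mathbb E_Q\big[D^2\,\mathbf 1\{D>2r_\tau\}\big]\le\frac{16\ell}{\sigma^2}\Big(\frac{12}{nT}+8\eta\ell\,G_{t,\tau}\Big),\tag{6}$$

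$$W(\theta_t)\le\frac{128\ell}{\sigma^2}\Big(\frac1\tau+\eta\ell\,G_{t,\tau}\Big).\tag{7}$$

*Proof.* Let $k\in[\tau]$. If $j$ and $l$ are both $k$-plausible, adding their two inequalities at $k'=k$ gives $\|x_j-x_l\|\le2r_k$. If $j$ is $k$-plausible, so is the index of the center. Hence $D\le2r_k$ whenever $j$ is $k$-plausible.

Under $P_j$ we have $\hat x_{k'}\sim\mathcal N(x_j,I/(\sigma^2k'))$. Each defining inequality thus fails with probability at most $e^{-2\ell}$. So $j$ fails to be $k$-plausible with $P_j$-probability at most $1/(nT)$.

Apply Lemma 2(c) to the test for $(j,t,k)$, square, and average over $j$. By (5),

$$Q(D>2r_k)\le\frac{2(1+\sqrt2)^2}{nT}+4\eta k\,G_{t,k}\le\frac{12}{nT}+4\eta k\,G_{t,\tau}.$$

Put $U=\sigma^2D^2/(16\ell)\le1$. Then $D>2r_k$ if and only if $U>1/k$. Therefore

$$\begin{aligned}\mathbb E_Q[U\mathbf 1\{U>1/\tau\}]&\le\frac1\tau Q(U>1/\tau)+\sum_{k=2}^\tau\Big(\frac1{k-1}-\frac1k\Big)Q(U>1/k)\\&\le\frac{12}{nT}+4\eta\,G_{t,\tau}(2+\log\tau).\end{aligned}$$

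Since $2+\log\tau\le2\ell$, this proves (6). Adding $4r_\tau^2=16\ell/(\sigma^2\tau)$ bounds $\mathbb E_QD^2$. As $W(\theta_t)\le\mathbb E_QD^2$ and $12/(nT)\le6/\tau$, (7) follows. ∎

*Proof of Theorem 1.* By (4), $G_{t,\tau}\le2(L(\theta_{t-\tau})-L(\theta_t))+8\tau\zeta$. Since $8\eta\ell\tau\zeta\le1/\tau$, part (a) follows from (7).

For (b), let $Z_{\rm in}$ and $Z_t$ be the normalizers of the initial head and of $\theta_t$. Define

$$E_t(x)=\log Z_{\rm in}(0)+\frac{\sigma^2t}2\|x\|^2-\log Z_t(x).$$

Completing the square in $\log\beta_i=\langle w_i,x\rangle+b_i-\log Z_t$ gives the stated identity. We have $|\log Z_{\rm in}(x_j)-\log Z_{\rm in}(0)|\le R_0$. Lemmas 1(a) and 2(b) then give

$$\|E_t\|_n\le R_0+(2t+1)\zeta+2\Big\|\sum_{s\le t}h_s\Big\|_n.\tag{8}$$

By (4) and (5), the last term is at most $2\sqrt{10\eta t}\le7\sqrt{\eta t}$. ∎

### B.2 Convergence proof in Theorem 2

The next lemma is a mean-square form of the local-to-global approximation in [1].

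**Lemma 4.** Let $g:\{x_1,\dots,x_n\}\to[-1,1]$ be $\alpha$-Hölder with constant $C_H$, where $\alpha\le1$. For every head $\theta$ there are values $v_i^*\in[-1,1]$ with

$$\Big\|\sum_i\beta_iv_i^*-g\Big\|_n^2\le C_H^2\,W(\theta)^\alpha .$$

*Proof.* Draw $(j,i)$ with probability $\beta_i(x_j)/n$. Let $j'$ be a conditionally independent copy of $j$ given $i$, so that $\mathbb E\|x_j-x_{j'}\|^2=2W$. Set $v_i^*=\mathbb E[g(x_j)\mid i]$. By Jensen's inequality, the error is at most

$$\mathbb E(v_i^*-g(x_j))^2=\tfrac12\,\mathbb E(g(x_j)-g(x_{j'}))^2\le\tfrac12C_H^2(2W)^\alpha.\qquad∎$$

We state the counting argument in a form that also covers noisy labels.

**Lemma 5.** Let $\alpha\le1$, $A\ge1$, $\kappa\ge0$ and $L_*\ge-1$. Suppose that $\mathcal E$ holds and that, for all $t\le T$,

$$L(\theta_t)\ge L_*,\qquad L^\flat(\theta_t)\le L_*+\kappa+A\,W(\theta_t)^\alpha .$$

Put $e_t=\widetilde L_t-L_*$, and let $\varepsilon\ge3\kappa+12/(nT^2)$. Then $e_t\le\varepsilon$ for every $t\le T$ with

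$$t>C\left(\frac1{\eta\varepsilon}+\frac{\eta\varepsilon\,\ell^3}{\sigma^4}\Big(\frac{3A}\varepsilon\Big)^{2/\alpha}\right),\tag{9}$$

where $C$ is an absolute constant.

*Proof.* The sequence $e_t$ is nonincreasing and lies in $[0,4]$. Fix $u\ge\varepsilon$. The set $J=\{t<T:u<e_t\le2u\}$ is an interval of integers. Suppose it is nonempty, with first element $t_0$. By (4),

$$\sum_{s>t_0}\eta\gamma_s^2\le4u.\tag{10}$$

For $t\in J$, Lemma 1(c) and (4) give $u<u/3+A\,W(\theta_t)^\alpha+3\gamma_{t+1}$. So one of two cases holds.

*Case 1: $\gamma_{t+1}>u/9$.* By (10), this happens at most $324/(\eta u)$ times.

*Case 2: $W(\theta_t)>\mu$, where $\mu=(u/(3A))^{1/\alpha}$.* Then $\mu<1$. Put $\tau=\lceil256\ell/(\sigma^2\mu)\rceil$. If $t\ge t_0+\tau$, then (7) forces

$$G_{t,\tau}\ge\frac{\sigma^2\mu}{256\,\eta\ell^2}.$$

Each iteration lies in at most $\tau$ windows, so by (10) these $G_{t,\tau}$ sum to at most $4u\tau$. Hence this case happens at most $\tau+1024\,u\tau\eta\ell^2/(\sigma^2\mu)$ times.

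Together,

$$|J|\le C\Big(\frac1{\eta u}+\frac\ell{\sigma^2\mu}+\frac{\eta u\,\ell^3}{\sigma^4\mu^2}\Big).$$

The middle term is at most the geometric mean of the other two. Each of those at least halves when $u$ doubles, because $1-2/\alpha\le-1$. Summing over $u=2^k\varepsilon$, $k\ge0$, bounds $\#\{t<T:e_t>\varepsilon\}$ by the right side of (9). Monotonicity of $e_t$ completes the proof. ∎

*Proof of Theorem 2.* Apply Lemma 4 with $g(x_j)=y_j$. The hypotheses of Lemma 5 then hold with $L_*=\kappa=0$ and $A=C_H^2$. The condition $\varepsilon\ge12/(nT^2)$ follows from $T\ge1/(\eta\varepsilon)$. ∎

### B.3 Lower bound proof in Theorem 3

For unit complex numbers, $|z^k-z'^k|\le\min\{2,k|z-z'|\}\le2k^\alpha|z-z'|^\alpha$. This gives $C_H=2$. Since $n>2k$,

$$L(\theta)=\tfrac14k^{-2\alpha}+\tfrac12\|f_\theta\|_n^2-\langle f_\theta,y\rangle_n.\tag{11}$$

All constants below are absolute.

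**Step 1: Diffuse heads are nearly orthogonal to the labels.** Call a stage of the run *early* if the maximal token displacements of the gradient steps taken so far sum to at most $1/20$. At an early stage, $\|w_i\|\le3/20$.

Early iterates $\theta_t$ are balanced. With resampling, this holds on $\mathcal E$. Without resampling, it holds because all logits lie in $[-\frac14,\frac14]$. By Lemma 1(a), the masses are at most $4/N$ after the next gradient step. Since the keys are small, $\beta_i\le C/N$ on the whole circle at every early stage.

Replace the angle $\vartheta$ by $\vartheta+\mathrm i\varsigma$ with $|\varsigma|\le1$. Each logit changes by at most $1/5$ in modulus, so $Z$ changes by a factor within $1/4$ of $1$. Thus $f_\theta$ and all coordinates of $N\nabla_\theta f_\theta$ are analytic and bounded by $C$ on this strip. Their $m$-th Fourier coefficients are at most $Ce^{-|m|}$.

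The pairing with $y$ involves only frequencies $m\equiv\pm k\pmod n$, and all of these have $|m|\ge k$. Therefore, at every early stage,

$$|\langle f_\theta,y\rangle_n|\le Ce^{-k}.\tag{12}$$

For the same reason, a gradient step from an early iterate satisfies

$$\max_i\|\Delta_i\|\le C(\|f_\theta\|_n+e^{-k}).\tag{13}$$

**Step 2: Induction.** We show that $\theta_t$ is early and that $\|f_{\theta_t}\|_n\le C_1te^{-k/2}$ for all $t\le T$. This is clear for $t=0$.

Suppose it holds up to some $t<T$. By (13), the displacements of the first $t+1$ gradient steps sum to at most $C(C_1+1)T^2e^{-k/2}$. This quantity also bounds $\max_i|v_i|$. It is below $1/20$ for large $k$, since $T\le e^{k/5}$. So the run is still early after iteration $t+1$.

By Lemma 1(b), (11) and (12), the gradient step increases $\|f\|_n$ by at most $C_2e^{-k/2}$, where $C_2$ does not depend on $C_1$. By Lemma 2(b), resampling adds at most $\zeta\max_i|v_i|$. This is below $e^{-k/2}$ for large $k$, because $n>2k$. Taking $C_1=C_2+1$ closes the induction.

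Finally, (11) and (12) give $L(\theta_t)\ge k^{-2\alpha}/4-Ce^{-k}\ge k^{-2\alpha}/5$. ∎

## C Proof of generalization results in Theorem 4

In this section, constants may depend on $\mathcal X$, $\bar d$, $\alpha$ and $C_H$.

### C.1 Bounding the covering number

**Lemma 6.** Fix $a\ge1$, and let $R$ be sufficiently large in terms of $a$ and $\mathcal X$. Let $\mathcal F$ be the class of heads with $N\le R^a$ tokens and keys of norm at most $R$. Every $f\in\mathcal F$ is uniformly within $R^{-a}/2$ on $\mathcal X$ of a head formed from $C_aR^{d/2}(\log R)^d$ of its tokens, with new biases. Moreover, the covering number in the supremum norm on $\mathcal X$ satisfies

$$\log\mathcal N(R^{-a},\mathcal F,\|\cdot\|_\infty)\le C_aR^{d/2}(\log R)^{d+1}.$$

*Proof.* Fix a head and one of the maps $\psi$. Put

$$S_i(u)=\langle w_i,\psi(u)\rangle+b_i,\qquad\Phi=\max_iS_i,\qquad s_i=1+\Phi-S_i\ge1 .$$

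For some constant $C_0$, we have $\|\nabla S_i\|\le C_0R$ and

$$|S_i(u')-S_i(u)-\langle\nabla S_i(u),u'-u\rangle|\le C_0R\|u'-u\|^2 .$$

Call $u$ and $u'$ *neighbors* if $\|u-u'\|_\infty\le R^{-1/2}$ and $s_i(u)/s_i(u')\in[\frac12,2]$ for every $i$. Let $u_1,\dots,u_J\in[0,1]^d$ be pairwise non-neighbors. Steps 1 and 2 show that $J\le CR^{d/2}$.

**Step 1: Disjoint regions.** For each $k$, choose a token $\iota=\iota(k)$ with $S_\iota(u_k)=\Phi(u_k)$. Consider the vectors

$$\frac{\nabla S_i(u_k)-\nabla S_\iota(u_k)}{s_i(u_k)}\quad(i\in[N]),\qquad\sqrt R\,\mathbf e_1,\dots,\sqrt R\,\mathbf e_d,$$

where the $\mathbf e_m$ are the coordinate vectors. Choose $d$ of them, $z_1,\dots,z_d$, with maximal absolute determinant. By Cramer's rule, every vector in the list is a combination of these with coefficients in $[-1,1]$. For a small constant $c>0$, define

$$B_k=u_k+\{h:|\langle z_m,h\rangle|\le c\text{ for all }m\},\qquad V_k=\nabla S_\iota(u_k)+\mathrm{conv}\{0,z_1,\dots,z_d\}.$$

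Then $\mathrm{vol}(B_k\times V_k)=(2c)^d/d!$.

For $u\in B_k$ we have $\|u-u_k\|_\infty\le dcR^{-1/2}$. The gap $D_i=S_\iota-S_i$ satisfies $D_i(u_k)=s_i(u_k)-1$. For small $c$,

$$|D_i(u)-D_i(u_k)|\le dc\,s_i(u_k)+2C_0d^3c^2\le s_i(u_k)/8 .$$

Hence $\min_lD_l(u)\in[-\frac18,0]$. Since $s_i=1+D_i-\min_lD_l$, we get $|s_i(u)-s_i(u_k)|\le s_i(u_k)/4$.

Take also $2dc\le1$. If $B_k$ and $B_l$ intersected, then $u_k$ and $u_l$ would be neighbors. So the $B_k$ are disjoint.

**Step 2: Total volume.** Every $p\in V_k$ satisfies $\|p\|\le CR$ and

$$\Phi(u)\ge\Phi(u_k)+\langle p,u-u_k\rangle-1-(C_0+1)R\|u-u_k\|^2\quad\text{for all }u.\tag{14}$$

It suffices to check (14) at the vertices of $V_k$. For a vertex coming from token $i$, including $i=\iota$, use $\Phi\ge(1-1/s_i(u_k))S_\iota+S_i/s_i(u_k)$ and expand at $u_k$. For a vertex coming from $\sqrt R\,\mathbf e_m$, use $\Phi\ge S_\iota$ and $\sqrt R\|h\|\le1+R\|h\|^2$.

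Put $\lambda=2C_0+3$ and apply the volume-preserving map $(u,p)\mapsto(u,p+\lambda Ru)$. Suppose that $(u,p)\in B_k\times V_k$ and $(u',p')\in B_l\times V_l$ receive the same second coordinate. Then

$$p-p'=\lambda R(u_l-u_k)+O(\sqrt R).$$

Let $r=\|u_k-u_l\|$. Adding (14) for $p$ at $u_l$ and for $p'$ at $u_k$ gives

$$\langle p-p',u_l-u_k\rangle\le2+(\lambda-1)Rr^2 .$$

So $Rr^2\le2+C\sqrt R\,r$, and therefore $\|u-u'\|\le CR^{-1/2}$.

In the image of $\bigcup_kB_k\times V_k$, the second coordinate lies in a ball of radius $CR$. Each slice with fixed second coordinate has volume at most $CR^{-d/2}$. The total volume is thus at most $CR^{d/2}$, which gives $J\le CR^{d/2}$.

**Step 3: Local polynomials.** Take a maximal family of non-neighbors, and assign each point of $[0,1]^d$ to a neighbor $u_k$. This divides the cube into $J$ cells. On cell $k$, the head equals $\sum_iv_iF_i/\sum_iF_i$, where

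$$F_i=e^{S_i-S_\iota}=e^{s_\iota-s_i},\qquad F_\iota=1,\qquad1\le s_\iota\le2 .$$

Put $\epsilon=R^{-2a}/8$ and $\Lambda=2+\log(1/\epsilon)$. If $s_i(u_k)>2\Lambda$, then $F_i\le\epsilon$ on the cell, and we approximate it by zero.

Otherwise, the exponent of $F_i$ lies in $[-4\Lambda,1]$ on the cell. Replacing $\psi$ by its Taylor polynomial of degree $m$ at $u_k$ changes this exponent by $O(R^{(1-m)/2})$. For a fixed $m=m(a)$ and large $R$, the change is below $\epsilon/10$. We then replace the exponential by its Taylor polynomial of degree $O(\Lambda)$.

In both cases we obtain a polynomial $\pi_{k,i}$ in $u$, of degree $O(\log R)$, with $|F_i-\pi_{k,i}|\le\epsilon$ on cell $k$.

**Step 4: Token reduction.** Let $k$ now range over the cells of all the maps $\psi$. The vectors $\big(1,(\pi_{k,i})_k,(v_i\pi_{k,i})_k\big)$, $i\in[N]$, lie in a space of dimension $N'\le C_aR^{d/2}(\log R)^d$. By Carathéodory's theorem for cones, their sum is a combination of them with coefficients $\nu_i\ge0$, at most $N'$ of which are nonzero. In particular, $\sum_i\nu_i=N$.

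Keep these tokens and add $\log\nu_i$ to their biases. On each cell, the numerator and the denominator change by at most $2N\epsilon$. The original denominator is at least $1$, and the new output lies in $[-1,1]$. So the output changes by at most $4N\epsilon\le R^{-a}/2$.

**Step 5: Covering.** Shift the biases of the reduced head so that the largest is $0$. Raise all biases below $-3R$ to $-3R$. This changes the output by at most $2N'e^{-R}$. The parameters now lie in $[-3R,3R]^{N'(\bar d+2)}$, and the output is $C$-Lipschitz in their maximum norm. A grid of mesh proportional to $R^{-a}$ gives the covering bound. ∎

### C.2 Approximation of smooth targets by trained attention

**Lemma 7.** Let $\alpha>1$ and $\sigma=1$. The second tests in Lemma 2 can be chosen so that the following holds on $\mathcal E$. For all $1\le\tau\le t\le T$, there are values $v_i^*\in[-1,1]$ with

$$\Big\|\sum_i\beta_i(\cdot\,;\theta_t)v_i^*-f_\rho\Big\|_n^2\le C\Big(\Big(\frac\ell\tau\Big)^\alpha+\ell^2G_{t,\tau}+\frac\ell{nT}\Big).$$

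*Proof.* Let $g$ be the extension of $f_\rho$. We use $\hat x_\tau$, $c$ and $r=r_\tau$ from Section B.1.

**Step 1: Deconvolution.** Let $H$ be convolution with $\mathcal N(0,I/\tau)$, and let $m=\lceil\alpha\rceil$. Put $\tilde g=\sum_{k=0}^{m-1}(I-H)^kg$. Then $\tilde g$ is bounded and Lipschitz uniformly in $\tau$, and $\|\tilde g-g\|_\infty\le C\tau^{-1/2}$. Also $g-H\tilde g=(I-H)^mg$.

The operator $(I-H)^m$ is convolution with a signed measure. This measure annihilates polynomials of degree below $2m$ and has absolute $\alpha$-th moment $O(\tau^{-\alpha/2})$. Taylor's theorem gives

$$\|H\tilde g-g\|_\infty\le C\tau^{-\alpha/2}.\tag{15}$$

**Step 2: The values.** Except with $P_j$-probability $2/(nT)$, we have both $\|c-x_j\|\le2r$ and $\|\hat x_\tau-x_j\|\le(\sqrt{\bar d}+1)r$. In that case $|\tilde g(\hat x_\tau)-g(c)|\le C_0r$ for a constant $C_0$.

If $C_0r>1/2$, the lemma holds with $v^*=0$. Otherwise, write $[z]_b$ for $z$ clipped to $[-b,b]$, put $C_1=C_0+2\,\mathrm{Lip}(g)$, and define

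$$v^*(\omega)=g(c)+[\tilde g(\hat x_\tau)-g(c)]_{C_0r},\qquad\chi_j(\omega)=[v^*(\omega)-g(x_j)]_{C_1r}.$$

Set $v_i^*=v^*(\omega_i)$. These values lie in $[-1,1]$ because $|g(c)|\le1/2$.

**Step 3: The error.** At $x_j$, the error is

$$P_j\chi_j+(Q_{j,t}-P_j)\chi_j+Q_{j,t}\big(v^*-g(x_j)-\chi_j\big).$$

For the first term, $\chi_j=\tilde g(\hat x_\tau)-g(x_j)$ outside the exceptional event of Step 2. By (15), this term is $O(\tau^{-\alpha/2}+1/(nT))$.

For the second term, take $\frac12(1+\chi_j/(C_1r))$ as the second test for $(j,t,\tau)$. By Lemma 2(c) and (5), its mean square over $j$ is at most

$$Cr^2\Big(\tau G_{t,\tau}+\frac1{nT}\Big)\le C\ell\Big(G_{t,\tau}+\frac1{nT}\Big).$$

In the third term, the integrand vanishes when $\|c-x_j\|\le2r$ and is at most $C\|c-x_j\|$ in absolute value otherwise. By Jensen's inequality and (6), its mean square is at most $C(\ell^2G_{t,\tau}+\ell/(nT))$. ∎

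### C.3 Deriving the learning rate of the last iterate

*Proof of Theorem 4.* We may assume that $n$ is large. Note that $\ell\asymp\log n$ and $n\asymp T^{\alpha+d/2}$.

**Step 1: Three events.** First, conditionally on the sample, $\mathcal E$ has probability at least $1-1/n$.

Second, with probability at least $1-1/n$, all $NT$ noise vectors have norm at most $C\sqrt\ell$. Each gradient step moves a key by at most $1$. So all keys in the run have norm at most $R=CT\sqrt\ell$.

Third, choose a constant $a$ with $R^a\ge N$, and let $\mathcal F$ be the class in Lemma 6. For a fixed $f$ bounded by $1$, consider the random variables

$$\tfrac12\big((f(x)-y)^2-(f_\rho(x)-y)^2\big)\qquad\text{and}\qquad\tfrac12(f(x)-f_\rho(x))^2 .$$

Both are bounded, have mean $\frac12\|f-f_\rho\|_\rho^2$, and have variance at most $4\|f-f_\rho\|_\rho^2$. Apply Bernstein's inequality on a $1/n$-net of $\mathcal F$. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies

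$$\tfrac14\|f-f_\rho\|_\rho^2-\kappa_0\le L(f)-L(f_\rho)\le2\|f-f_\rho\|_n^2+\kappa_0,\tag{16}$$

where

$$\kappa_0=CR^{d/2}\ell^{d+1}/n\le C\ell^{2d+1}T^{-\alpha}.$$

We work on the intersection of the three events. Put $L_*=L(f_\rho)-\kappa_0\ge-1$ and $e_t=\widetilde L_t-L_*$. Every iterate lies in $\mathcal F$, and it remains there if its values are replaced. In particular, $L(\theta_t)\ge L_*$. We claim that

$$e_t\le C\ell^q(\eta t)^{-\max\{1,\alpha\}}\qquad\text{for all }t\in[T].\tag{17}$$

**Step 2: The case $\alpha\le1$.** By (16) and Lemma 4, Lemma 5 applies with $\kappa=2\kappa_0$ and $A=\max\{1,2C_H^2\}$. Take $\varepsilon=C'\ell^q/(\eta t)$ with a large constant $C'$. Since $\eta t\le T^\alpha$, we have $\varepsilon\ge3\kappa+12/(nT^2)$.

Because $q\ge3$ and $2/\alpha-1\ge1$, the right side of (9) is at most

$$\frac C{C'}\Big(t+t\,(\eta t^{1-\alpha})^{2/\alpha}\Big).$$

As $\eta t^{1-\alpha}\le1$, this is below $t$ for large $C'$. This proves (17).

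**Step 3: The case $\alpha>1$.** By Lemma 1(d), $L(\theta_t)\le L^\flat(\theta_t)+128/n$ for $t\ge1$. Combine this with (16), Lemma 7 and (4). For $1\le\tau\le t$,

$$e_t\le F_\tau+C\ell^2(e_{t-\tau}-e_t),\qquad F_\tau:=C\ell^qT^{-\alpha}+C(\ell/\tau)^\alpha .$$

Equivalently,

$$e_t-F_\tau\le\Big(1-\frac1{1+C\ell^2}\Big)(e_{t-\tau}-F_\tau).$$

Let $J=\lceil C'\ell^3\rceil$ with $C'$ large. If $t<J$, then (17) follows from $e_t\le4$. Otherwise, iterate the inequality over $J$ windows of length $\tau=\lfloor t/J\rfloor$. This gives $e_t\le F_\tau+4/n$. Since $q\ge4\alpha$, the right side is at most $C\ell^qt^{-\alpha}$, which proves (17).

**Step 4: Conclusion.** In both cases, (16) and (17) give

$$\|f_{\theta_T}-f_\rho\|_\rho^2\le4e_T\le C\ell^qT^{-\alpha}\le C\,n^{-\frac{2\alpha}{2\alpha+d}}(\log n)^q .$$

The complement of the three events contributes at most $12/n$ to the expectation.

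In both cases we also have $e_t\le C\ell^q/(\eta t)$. Taking $\tau=\lfloor T/2\rfloor$ in (7) and using (4) gives $W(\theta_T)\le C\ell^{q+2}/T$.

Finally, split the sum in (8) into the first step and the blocks $2^k<s\le2^{k+1}$. By (4) and (5), the first step contributes $O(1)$, and each block has norm at most $(4\eta2^ke_{2^k})^{1/2}\le C\ell^{q/2}$. There are $O(\ell)$ blocks, so $\|E_T\|_n\le C\ell^{q/2+1}$. ∎
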